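\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem*{form}{Form of approximation by ternary SignReLU nets}

\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\CC{\mathbb{C}}
\def\N{\mathcal{N}}
\def\eps{\varepsilon}

\title{Ternary SignReLU neural networks approximate $\pi$, the logarithm\\ and theta functions with almost optimal size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SignReLU networks contain exact product and division gates. We ask how much accuracy these gates provide when every weight belongs to $\{-1,0,1\}$, so that no real constant can be stored. Let $K=\ln\ln(1/\eps)$. We show that such networks, with skip connections and $O(K\ln K)$ nonzero weights, approximate $\pi$, the logarithm, the arctangent and Jacobi's theta functions within $\eps$. For the first three targets, $\Omega(K)$ weights are necessary. The published bound for the logarithm is $O(K^2)$, even with arbitrary real weights. In arithmetic terms, $n$ digits of $\pi$ or of $\ln x$ can be computed with $O(\log n\log\log n)$ additions, subtractions, multiplications and divisions, using no constant other than $1$. The algorithms of Brent and Salamin use order $\log^2 n$ such operations. The proof runs the arithmetic-geometric mean recursion without taking square roots.
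\end{abstract}

\noindent keywords: Deep neural networks, SignReLU activation, Ternary weights, Approximation power, Arithmetic-geometric mean

\section{Introduction}

{\bf Activation functions} are often compared by the number of weights that a deep network needs to reach a given accuracy. Such a count can hide information, since one real weight may carry arbitrarily many digits and may be arbitrarily large. It is therefore natural to ask whether the advantage of an activation survives when the weights come from a fixed finite set.

We study this question for the SignReLU activation
\begin{equation}\label{rho}
\rho(x)=\begin{cases}x,& x\ge 0,\\[2pt] \dfrac{x}{1-x},& x<0.\end{cases}
\end{equation}
A SignReLU network with input $\bm x\in\RR^d$ is a list of neurons followed by an affine output,
\begin{equation}\label{net}
u_i=\rho\Big(\bm a_i\cdot\bm x+\sum_{j<i}w_{ij}u_j+b_i\Big),\qquad
\Phi(\bm x)=\bm a\cdot\bm x+\sum_j w_ju_j+b .
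\end{equation}
As in \cite{Yar}, connections may skip layers. The size $\N_\Phi$ is the number of nonzero weights and biases. We call $\Phi$ \emph{ternary} if all of them lie in $\{-1,0,1\}$.

Li, Feng and Zhou \cite{LFZ} showed that SignReLU networks multiply and divide exactly. These networks can therefore run Newton's method, and they approximate a square root with $O(\ln\ln(1/\eps))$ weights. A ReLU network needs $\Omega(\ln(1/\eps))$ weights for any smooth nonlinear target \cite{LS,Yar}. We prove that several basic transcendental targets are almost as cheap as the square root, even for ternary networks.

\subsection{Related work}

Rational networks were compared with ReLU networks in \cite{Tel,BNT}. Doubly exponential convergence is known for $|x|$ and for $p$th roots \cite{BNT,GN}. For exponential and Gaussian functions, the SignReLU construction of \cite{LFZ} has size $O(\ln(1/\eps))$. The difference between counting parameters and counting bits is discussed in \cite{MX}.

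The fastest methods for transcendental targets use the arithmetic-geometric mean (AGM). Brent \cite{Brent} and Salamin \cite{Sal} obtain $n$ digits of $\pi$ in $O(\log n)$ AGM steps, and the same holds for the logarithm \cite{Brent,SK,New}. Each step contains a square root, which takes $O(\log n)$ rational operations. The resulting count $O(\log^2n)$ is the one recorded for the logarithm by Borwein and Borwein \cite{BB88}, and Ahrendt \cite{Ahr} obtained it for the exponential. Tang and Townsend \cite{TT} recently used the AGM in rational networks with real weights. Their sizes are $O((\ln\ln(1/\eps))^2)$ for the logarithm and $O((\ln\ln(1/\eps))^3)$ for activations such as $\tanh$. We know of no published improvement of the exponent $2$ for $\pi$ or for the logarithm.

Our construction borrows from two sources. The identities for elliptic integrals and theta functions are classical \cite{BB87}, and we use them much as in \cite{Brent,Sal,SK,New}. The order of evaluation is the divide-and-conquer strategy that De Feo, Jao and Pl\^ut \cite{DJP} introduced for chains of isogenies over finite fields. Two further steps make it apply here. The torsion point that the strategy requires is available, with doubly exponential accuracy, as a simple rational function of the input. Moreover, the whole computation can be normalized so that it never divides by a small number.

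The second step matters for ternary networks. Since $\rho$ is $1$-Lipschitz, a ternary network of size $\N$ has Lipschitz constant at most $2^{O(\N)}$. It cannot afford divisions by numbers as small as $\eps$, which occur in the usual AGM algorithm for the logarithm.

A \emph{program} of length $S$ is a sequence of $S$ terms. Each term is the sum, difference, product or quotient of two quantities chosen among the constant $1$, the inputs and the earlier terms. Some terms are designated as outputs. The program is \emph{$B$-stable} at a real or complex input if all inputs and terms have modulus at most $B$ and every divisor has modulus at least $1/B$. Our upper bounds take the following form. All proofs are given in the Appendix.

\begin{form}
A function $f$ on $D\subset\RR^d$ is \emph{approximated at cost $O(S(\eps))$} if the following hold for all $0<\eps\le10^{-7}$, with $B$ and the implied constants independent of $\eps$.
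\begin{enumerate}
\item[\rm(i)] Some program of length $O(S(\eps))$ is $B$-stable on $D$ and differs from $f$ by at most $\eps$ on $D$.
\item[\rm(ii)] Some ternary SignReLU network $\Phi$ with $\N_\Phi=O(S(\eps))$ satisfies $|f-\Phi|\le\eps$ on $D$.
\end{enumerate}
\end{form}

\noindent{\bf Contributions.} With $K=\ln\ln(1/\eps)$, we approximate theta functions (Theorem~\ref{thm:theta}) and $\pi$, $\ln x$ and $\arctan x$ (Theorem~\ref{thm:main}) at cost $O(K\ln K)$. For the last three targets we prove the lower bound $\Omega(K)$ (Theorem~\ref{thm:lower}), so their optimal ternary size is $K^{1+o(1)}$. We also approximate exponential and Gaussian functions at cost $O(K^2)$ (Proposition~\ref{prop:exp}).

\subsection{Notations}

Throughout, $K=\ln\ln(1/\eps)$. The letters $c,C$ denote positive constants that may change from line to line. A family of programs is \emph{stable} if it is $B$-stable with one constant $B$. For $0\le q<1$, put
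\[
\theta_2(q)=\sum_{k\in\ZZ}q^{(k+1/2)^2},\qquad
\theta_3(q)=\sum_{k\in\ZZ}q^{k^2},\qquad
\theta_4(q)=\sum_{k\in\ZZ}(-1)^kq^{k^2}.
\]
We use the following classical facts \cite[Chapter 2]{BB87}. The second line follows from Poisson summation.
\begin{gather}
\theta_3(q)^2=\theta_3(q^2)^2+\theta_2(q^2)^2,\qquad
\theta_2(q)^2=2\theta_2(q^2)\theta_3(q^2),\qquad
\theta_3^4=\theta_2^4+\theta_4^4,\label{jacobi}\\
\theta_i(e^{-t})^2=\frac{\pi}{t}\big(1+O(e^{-\pi^2/t})\big),\qquad i=2,3,\quad 0<t\le1.\label{poisson}
\end{gather}

\section{Theoretical results for ternary networks}

\subsection{Basic properties of ternary SignReLU neural networks}

The first lemma is a ternary version of the gates in \cite[Lemma 1]{LFZ}. It shows that (i) implies (ii) in the form above, so from now on we only construct programs.

\begin{lem}\label{lem:gates}
If a program of length $S$ is $B$-stable on $D\subset\RR^d$, then a ternary SignReLU network of size at most $C_B(S+d)$ equals its output on $D$.
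\end{lem}

Stable programs are insensitive to sufficiently small changes of their inputs.

\begin{lem}\label{lem:pert}
Let $B\ge1$, and let a program of length $S$ be $B$-stable at $\bm x\in\CC^d$. Suppose that $\|\bm x-\bm x'\|_\infty\le\delta$ and $(4B^3)^S\delta\le1/(2B)$. Then the program is $2B$-stable at $\bm x'$, and every term changes by at most $(4B^3)^S\delta$.
\end{lem}

The following routines will be used without further comment.

\begin{lem}\label{lem:basic}
Each of the following has a stable program.
\begin{enumerate}
\item[\rm(i)] Multiplication by $2^k$ or $2^{-k}$, with length $O(k)$, if the argument and the result are bounded.
\item[\rm(ii)] The list $1,\frac12,\dots,\frac1m$, with length $O(m)$.
\item[\rm(iii)] Approximation of $\sqrt x$ within $\eps$ on a fixed compact subinterval of $(0,\infty)$, with length $O(K)$.
\end{enumerate}
\end{lem}

\subsection{The AGM without square roots}

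Let $T\ge2$ be a power of two. For an input $r=e^{-2h}\in(0,1)$ and $j\ge0$, put
\begin{equation}\label{chain}
U=2^Th,\qquad q_j=e^{-2U/2^j},\qquad a_j=\theta_3(q_j)^2,\qquad b_j=\theta_2(q_j)^2 .
\end{equation}
Thus $q_T=r$, and $q_0=r^{2^T}$ is very small. By \eqref{jacobi}, $a_{j+1}=a_j+b_j$ and $b_{j+1}=2\sqrt{a_jb_j}$, which is the AGM step up to a factor $2$. In terms of $A_j=a_j^2+b_j^2$ and $p_j=a_jb_j$, it reads
\begin{equation}\label{agm}
A_{j+1}=A_j+6p_j,\qquad p_{j+1}^2=4p_j(A_j+2p_j).
\end{equation}
The expensive operation is to recover $p_j$ from $p_j^2$.

To avoid it, we introduce numbers $v_{j,s}$, $0\le j<s\le T$, which are coordinates of torsion points on the curve $y^2=v(v^2+A_jv+p_j^2)$. They satisfy $v_{j,j+1}=p_j$. For $s\ge j+2$ and $v=v_{j,s}$, they also satisfy
\begin{equation}\label{moves}
v_{j,s-1}=\frac{(v^2-p_j^2)^2}{4v(v^2+A_jv+p_j^2)},\qquad
v_{j+1,s}=\frac{(v-p_j)^2}{v}.
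\end{equation}
The first rule involves only $p_j^2$, yet iterating it produces $p_j$. The single number $v_{0,T}$ therefore supplies all the square roots. It is very close to $4r/(1-r)^2$, and $T\log_2T$ applications of \eqref{moves} suffice to reach every $p_j$.

For stability we divide each quantity by its natural size. Define
\begin{equation}\label{normal}
c_s=\frac1{\sinh^2(U/2^s)},\qquad
\zeta_j=\frac{p_j}{c_{j+1}},\qquad
\beta_j=\frac1{c_{j+1}}\sum_{i<j}p_i,\qquad
\eta_j=\frac1{c_{j+1}}\sum_{i<j}2^{j-i}p_i .
\end{equation}
In particular, $c_T=4r/(1-r)^2$.

\begin{prop}\label{prop:core}
There are absolute constants $B_0,C_0$ with the following property. For each power of two $T\ge2$, there is a program of length $O(T\ln T)$ with the single input $r$ which, whenever $U\ge C_0T^2$, is $B_0$-stable at $r$ and outputs $\zeta_{T-1},\beta_{T-1},\eta_{T-1}$ with errors at most $e^{-U/2}$.
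\end{prop}

\subsection{Approximation of theta functions}

\begin{thm}\label{thm:theta}
Let $0<q_*<1$. The functions $\theta_2^4$, $\theta_3$ and $\theta_4$ are approximated on $[0,q_*]$ at cost $O(K\ln K)$.
\end{thm}

The same bound holds for every fixed polynomial in these functions with rational coefficients. This includes the Eisenstein series $E_4(q^2)$ and $E_6(q^2)$ and the modular discriminant $\Delta(q^2)$.

\subsection{Approximation of $\pi$, the logarithm and the arctangent}

When $r$ is close to $1$, the outputs of Proposition~\ref{prop:core} determine both $\pi$ and $\ln r$. This leads to our main result.

\begin{thm}\label{thm:main}
Let $H>1$. Each of the following is approximated at cost $O(K\ln K)$:
\begin{enumerate}
\item[\rm(i)] the constant $\pi$;
\item[\rm(ii)] $\ln x$ on $[1/H,H]$;
\item[\rm(iii)] $\arctan x$ on $[-H,H]$.
\end{enumerate}
In particular, a rational number within $10^{-n}$ of $\pi$ can be obtained from $1$ by $O(\log n\log\log n)$ arithmetic operations.
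\end{thm}

The next theorem shows that these sizes are optimal up to the factor $\ln K$.

\begin{thm}\label{thm:lower}
Let $\Phi:\RR\to\RR$ be a ternary SignReLU network. If one of
\[
|\Phi(0)-\pi|,\qquad |\Phi(2)-\ln2|,\qquad |\Phi(1)-\arctan1|
\]
is at most $\eps$, then $\N_\Phi\ge\log_2\ln(1/\eps)-C$, where $C$ is absolute.
\end{thm}

Inverting the logarithm gives the following improvement of the Gaussian bound in \cite[Proposition 1]{LFZ}. Its order is that of \cite{Ahr}, and what it adds is stability and ternary weights.

\begin{prop}\label{prop:exp}
Fix $H>0$ and $d\ge1$. The functions $e^x$ and $\tanh x$ on $[-H,H]$, and $e^{-\|\bm x\|_2^2}$ on $[-H,H]^d$, are approximated at cost $O(K^2)$.
\end{prop}

\begin{rem}
We count arithmetic operations, which is what network size measures. We claim no improvement in bit complexity. In that model a square root already costs only a constant multiple of one multiplication \cite{Brent}.
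\end{rem}

\section{Conclusion and further remarks}

On the targets considered here, the advantage of SignReLU over ReLU does not depend on large or finely tuned weights. Ternary networks of size $\N$ approximate $\pi$, the logarithm and the arctangent with error $\exp(-\exp(c\N/\ln\N))$, and they cannot do better than $\exp(-\exp(C\N))$.

Two questions remain unresolved. First, we have not removed the factor $\ln K$, which comes from the depth of the recursion in Proposition~\ref{prop:core}. In particular, we do not know whether $O(\log n)$ operations suffice for $n$ digits of $\pi$. Second, our method does not give a nearly linear bound in $K$ for the exponential function.

\appendix

\section{Basic properties of ternary SignReLU nets}

\begin{proof}[{\bf Proof of Lemma \ref{lem:gates}}]
We may assume that $B$ is an integer. First allow integer weights bounded in terms of $B$. Each input and each term $t$ is stored in a neuron $\rho(t+B)=t+B$. For a positive integer $m$, \eqref{rho} gives
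\begin{equation}\label{inv}
\frac1t=m\big(1+\rho(1-mt)\big),\qquad t\ge\frac1m .
\end{equation}
On a bounded subinterval of $[1,\infty)$, all reciprocals in
\[
t^2=\Big(\frac1t-\frac1{t+1}\Big)^{-1}-t,\qquad \frac t2=\Big(2\cdot\frac1t\Big)^{-1}
\]
are covered by \eqref{inv}. For $|t|\le m$ we use $t^2=(t+2m)^2-4mt-4m^2$ and $t/2=(t+2m)/2-m$. Finally,
\[
st=\frac{(s+t)^2-s^2-t^2}2,\qquad \frac st=st\cdot\frac1{t^2},
\]
where $t^2\ge B^{-2}$ for every divisor. Each operation thus takes $O(1)$ integer weights, of modulus at most some integer $m_B$.

Now make $m_B$ copies of every neuron and of the constant neuron $\rho(1)=1$. Replace each integer weight or bias $w$ by $|w|$ connections of weight $\pm1$ from distinct copies. The inputs already enter with weight $1$. The resulting network is ternary, and its size has grown by a factor $O(m_B^2)$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:pert}}]
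Suppose that two operands $s,t$ change to $s',t'$, each by at most $\delta'\le1/(2B)$. Their sum or difference changes by at most $2\delta'$, and their product by at most $3B\delta'$. If $t$ is a divisor, then $|t'|\ge1/(2B)$ and
\[
\Big|\frac st-\frac{s'}{t'}\Big|\le\frac{|s-s'|}{|t'|}+\frac{|s||t-t'|}{|t||t'|}\le4B^3\delta'.
\]
The claim follows by induction over the terms.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:basic}}]
For (i), double or halve $k$ times. For (ii), iterate $u\mapsto u/(1+u)$ from $u=1$. For (iii), iterate $y\mapsto(y+x/y)/2$ from $y=1$. All later iterates lie in $[\sqrt x,(1+x)/2]$, and each step squares $(y-\sqrt x)/(y+\sqrt x)$.
\end{proof}

\section{Proof of Proposition \ref{prop:core} and Theorem \ref{thm:theta}}

For $a,b>0$ and $w\in\RR$, put
\[
d\mu_{a,b}(x)=\frac{dx}{\sqrt{(x^2+a^2)(x^2+b^2)}},\qquad I(w;a,b)=\int_w^\infty d\mu_{a,b},
\]
\[
Z(a,b)=\int_0^\infty\Big(1-\frac{x^2}{\sqrt{(x^2+a^2)(x^2+b^2)}}\Big)dx .
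\]
By monotonicity in $a$ and $b$,
\begin{equation}\label{between}
I(0;a,b)\text{ lies between }\frac\pi{2a}\text{ and }\frac\pi{2b},\qquad
Z(a,b)\text{ lies between }\frac{\pi a}2\text{ and }\frac{\pi b}2 .
\end{equation}
The next lemma collects Gauss's transformation and the duplication formula. We include the short proof.

\begin{lem}\label{lem:int}
Let $p=ab$, $a'=a+b$ and $b'=2\sqrt p$. Put $f(v)=v(v+a^2)(v+b^2)$ and $V(v)=(v^2-p^2)^2/(4f(v))$.
\begin{enumerate}
\item[\rm(i)] For $w>0$, $I(w;a,b)=I(w-p/w;a',b')$. Moreover, $I(\sqrt p;a,b)=I(0;a',b')=\frac12I(0;a,b)$.
\item[\rm(ii)] For $v>p$, $I(\sqrt{V(v)};a,b)=2I(\sqrt v;a,b)$ and $V(v)\le v/4$.
\item[\rm(iii)] $Z(a',b')=Z(a,b)+p\,I(0;a,b)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) For $X=x-p/x$ we have
\[
X^2+a'^2=\frac{(x^2+a^2)(x^2+b^2)}{x^2},\qquad X^2+b'^2=\Big(x+\frac px\Big)^2,\qquad dX=\Big(x+\frac px\Big)\frac{dx}x .
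\]
Hence $d\mu_{a',b'}(X)=d\mu_{a,b}(x)$ for $x>0$. The second assertion follows by taking $w=\sqrt p$ and by letting $w\to0$.

(ii) Expansion gives
\[
V+a^2=\frac{(v^2+2a^2v+p^2)^2}{4f},\qquad V+b^2=\frac{(v^2+2b^2v+p^2)^2}{4f},
\]
\[
\frac{dV}{dv}=\frac{(v^2-p^2)(v^2+2a^2v+p^2)(v^2+2b^2v+p^2)}{4f^2}.
\]
Thus $V$ increases from $0$ to $\infty$ on $(p,\infty)$, and $dV/\sqrt{f(V)}=2\,dv/\sqrt{f(v)}$. Since $I(\sqrt v;a,b)=\int_v^\infty du/(2\sqrt{f(u)})$, the identity follows. The inequality follows from $f(v)\ge v^3$.

(iii) The measure $\mu_{a,b}$ on $(0,\infty)$ is invariant under $x\mapsto p/x$. With the substitution from (i), this gives, for $t>\sqrt p$,
\[
2\int_0^{t-p/t}X^2\,d\mu_{a',b'}=\int_{p/t}^t\Big(x^2-2p+\frac{p^2}{x^2}\Big)d\mu_{a,b}=2\int_{p/t}^t(x^2-p)\,d\mu_{a,b}.
\]
As $t\to\infty$, the left side is $2(t-Z(a',b'))+o(1)$. The right side is $2(t-Z(a,b)-pI(0;a,b))+o(1)$.
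\end{proof}

We apply this to the chain \eqref{chain}. By Lemma~\ref{lem:int}(i), $2^jI(0;a_j,b_j)$ is independent of $j$. By \eqref{poisson} and \eqref{between}, it tends to $U$ as $j\to\infty$. Therefore
\begin{equation}\label{complete}
I(0;a_j,b_j)=U/2^j .
\end{equation}
For $0\le j<s\le T$, we can now define $v_{j,s}>0$ and $z_{j,s}$ by
\[
I(\sqrt{v_{j,s}};a_j,b_j)=U/2^s,\qquad z_{j,s}=v_{j,s}/c_s .
\]
Parts (i) and (ii) of Lemma~\ref{lem:int} give $v_{j,j+1}=p_j$, the two rules \eqref{moves}, and
\begin{equation}\label{ratio}
p_j/v_{j,s}\le4^{\,j+1-s}.
\end{equation}
In particular, $\zeta_j=z_{j,j+1}$.

\begin{lem}\label{lem:start}
For all sufficiently large $U$ and all $1\le s\le T$, with absolute implied constants,
\[
1\le A_0=1+O(e^{-2U}),\qquad Z(a_0,b_0)=1+O(e^{-U}),\qquad z_{0,s}=1+O(Ue^{-U}).
\]
\end{lem}

\begin{proof}
The theta series give $1\le a_0=1+O(e^{-2U})$ and $b_0=O(e^{-U})$. This proves the first estimate. The second follows from
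\[
\int_0^\infty\Big(1-\frac x{\sqrt{x^2+a^2}}\Big)dx=a,
\]
which implies $a\le Z(a,b)\le a+b$.

Let $w=\sqrt{v_{0,s}}\ge\sqrt{a_0b_0}$ and $u=U/2^s$. For $x\ge w$ we have $b_0^2/x^2\le b_0/a_0=O(e^{-U})$. Hence
\[
u=I(w;a_0,b_0)=\big(1+O(e^{-U})\big)\int_w^\infty\frac{dx}{x\sqrt{x^2+1}}=\big(1+O(e^{-U})\big)\operatorname{arsinh}\frac1w .
\]
The derivative of $\ln\sinh u$ with respect to $\ln u$ is $u\coth u\le1+u$. It follows that $1/w=(1+O(Ue^{-U}))\sinh u$, which is the third estimate.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:core}}]
We first build an exact program with three additional inputs, and then replace these inputs by $1$.

{\bf Step 1: Normalized recurrences.}
Put $\gamma_s=\cosh^{-2}(U/2^s)=c_s/(1+c_s)\in(0,1)$. The double angle formulas give
\begin{equation}\label{gamma}
\gamma_T=\frac{4r}{(1+r)^2},\qquad
\gamma_{s-1}=\frac{\gamma_s^2}{(2-\gamma_s)^2},\qquad
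c_{s-1}=\frac{\gamma_sc_s}4=\frac{c_s^2}{4(1+c_s)} .
\end{equation}
Define
\[
\omega_j=\zeta_j^2,\qquad R_{j,s}=\frac{c_{j+1}}{c_s}=\prod_{i=j+2}^s\frac{\gamma_i}4\qquad(s\ge j+1).
\]
By \eqref{agm} and \eqref{normal}, $A_j=A_0+6c_{j+1}\beta_j$. For $s\ge j+2$, write $z=z_{j,s}$ and $\tau=p_j^2/v_{j,s}^2=R_{j,s}^2\omega_j/z^2$. Using \eqref{gamma} and $1/(1+c_s)=1-\gamma_s$, the rules \eqref{moves} become
\begin{align}
z_{j,s-1}&=\frac{z^2(1-\tau)^2}{\gamma_sz(1+\tau)+(1-\gamma_s)A_0+6\gamma_sR_{j,s}\beta_j},\label{D}\\
z_{j+1,s}&=\frac{(z-R_{j,s}\zeta_j)^2}{z}.\label{L}
\end{align}
We call $(\beta_j,\eta_j,\omega_j)$ the \emph{data of level $j$}. For $j\le T-2$ and $\gamma=\gamma_{j+2}$, equations \eqref{agm}, \eqref{normal} and \eqref{gamma} give
\begin{equation}\label{N}
\beta_{j+1}=\frac\gamma4(\beta_j+\zeta_j),\quad
\eta_{j+1}=\frac\gamma2(\eta_j+\zeta_j),\quad
\omega_{j+1}=\zeta_j\Big((1-\gamma)A_0+\frac{\gamma^2}2(3\beta_j+\zeta_j)\Big).
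\end{equation}
Notice that \eqref{D} uses the data of level $j$ but does not use $\zeta_j$.

{\bf Step 2: The order of evaluation.}
The inputs are $r$, $A_0$, $\omega_0$ and $z_{0,T}$, and we have $\beta_0=\eta_0=0$. First compute $\gamma_T,\dots,\gamma_1$ by \eqref{gamma}.

Let $m$ be a power of two with $j+m\le T$. We define a procedure $\mathcal P(j,m)$ which is given $z_{j,j+m}$ and the data of level $j$. It computes $\zeta_j,\dots,\zeta_{j+m-1}$ and the data of the levels up to $\min\{j+m,T-1\}$. For $m=1$, the value $\zeta_j=z_{j,j+1}$ is given, and we apply \eqref{N} if $j\le T-2$. For $m\ge2$, put $j'=j+m/2$ and $j''=j+m$, and proceed as follows.
\begin{enumerate}
\item Compute $R_{j,s}$ for $j<s\le j''$ and $R_{i,j''}$ for $j\le i<j''$, as two running products of the numbers $\gamma_s/4$.
\item Apply \eqref{D} $m/2$ times to pass from $z_{j,j''}$ to $z_{j,j'}$.
\item Run $\mathcal P(j,m/2)$. This yields $\zeta_j,\dots,\zeta_{j'-1}$ and the data of level $j'$.
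\item Using these values, apply \eqref{L} $m/2$ times to pass from $z_{j,j''}$ to $z_{j',j''}$.
\item Run $\mathcal P(j',m/2)$.
\end{enumerate}
The length satisfies $S(m)\le2S(m/2)+Cm$. Hence $\mathcal P(0,T)$ computes $\zeta_{T-1},\beta_{T-1},\eta_{T-1}$ exactly, and the whole program has length $O(T\ln T)$.

{\bf Step 3: Stability.}
For $C_0$ large, Lemma~\ref{lem:start} gives $A_0\in[1,2]$ and $z_{0,s}\in[3/4,2]$. By \eqref{moves} and \eqref{ratio},
\[
1\ge\frac{z_{j,s}}{z_{0,s}}=\prod_{i<j}\Big(1-\frac{p_i}{v_{i,s}}\Big)^2\ge\Big(1-\sum_{k\ge1}4^{-k}\Big)^2=\frac49 .
\]
Thus every $z_{j,s}$, and in particular every $\zeta_j$, lies in $[1/3,2]$. Induction in \eqref{N} gives $0\le\beta_j\le1$ and $0\le\eta_j\le2$. The numbers $\gamma_s$, $R_{j,s}$ and $\tau$ lie in $[0,1]$.

The denominator of \eqref{D} is at least $\gamma_s/3+(1-\gamma_s)\ge1/3$. The other divisors are $z$, $z^2$, $(1+r)^2$, $(2-\gamma_s)^2$, $2$ and $4$. Each formula is a fixed expression in bounded quantities, so the program is $B$-stable with an absolute constant $B$.

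{\bf Step 4: Removing the additional inputs.}
Replace $A_0$, $\omega_0=z_{0,1}^2$ and $z_{0,T}$ by $1$. By Lemma~\ref{lem:start}, this changes the inputs by $O(Ue^{-U})$. If $U\ge C_0T^2$ and $C_0$ is large, then
\[
(4B^3)^{CT\ln T}\cdot CUe^{-U}\le e^{-U/2}\le\frac1{2B}.
\]
Lemma~\ref{lem:pert} now proves the proposition with $B_0=2B$.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:theta}}]
Since $q_T=r$, we have
\begin{align*}
\theta_2(r)^4&=b_T^2=4p_{T-1}=4c_T\zeta_{T-1},\\
\theta_3(r)^4&=a_T^2=A_{T-1}+2p_{T-1}=A_0+c_T(6\beta_{T-1}+2\zeta_{T-1}).
\end{align*}
On $(0,q_*]$, the function $c_T=4r/(1-r)^2$ has a stable program of bounded length, and $h\ge h_*=\frac12\ln(1/q_*)$. Choose a power of two $T=O(K)$ with $2^Th_*\ge\max\{C_0T^2,\,C\ln(1/\eps)\}$. Proposition~\ref{prop:core} and Lemma~\ref{lem:start} give both fourth powers with error $O(\eps^{C/2})$. Stability and the error bounds extend to $r=0$ by continuity.

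The functions $\theta_3^4$ and $\theta_4^4=\theta_3^4-\theta_2^4$ are continuous and positive on $[0,q_*]$. Two applications of Lemma~\ref{lem:basic}(iii) to each of them finish the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Proposition \ref{prop:exp}}

We first treat logarithms of numbers close to $1$.

\begin{lem}\label{lem:near}
Let $M=2^k$ with $k$ sufficiently large, and put $\Lambda(y)=-M\ln(1-y/M)$. There is a stable program of length $O(k\ln k)$ which, for $y\in[1/2,3/2]$, outputs $\Lambda(y)$ and $\pi^2$ with errors $O(e^{-M})$.
\end{lem}

\begin{proof}
Take $r=1-y/M$. Then $\Lambda=2hM\in[1/2,2]$, so $1/(4M)\le h\le1/M$. Let $T$ be the least power of two with $T\ge2k+4$. Then $U\ge4M\ge C_0T^2$. Write $\zeta=\zeta_{T-1}$ and $\eta=\eta_{T-1}$.

Since $q_{T-1}=e^{-4h}$, \eqref{poisson} shows that $a_{T-1}$ and $b_{T-1}$ both equal $\frac\pi{4h}(1+O(e^{-2M}))$. Together with \eqref{between}, this gives
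\begin{equation}\label{end}
c_T\zeta=p_{T-1}=\frac{\pi^2}{16h^2}\big(1+O(e^{-2M})\big),\qquad
Z(a_{T-1},b_{T-1})=2hc_T\zeta+O(e^{-M}).
\end{equation}
On the other hand, Lemma~\ref{lem:int}(iii), \eqref{complete} and Lemma~\ref{lem:start} give
\[
Z(a_{T-1},b_{T-1})=Z(a_0,b_0)+\sum_{i<T-1}\frac{U}{2^i}\,p_i=1+2hc_T\eta+O(e^{-U}).
\]
Hence $2hc_T(\zeta-\eta)=1+O(e^{-M})$. Substituting $2h=\Lambda/M$ and $c_T=4rM^2/y^2$ here and in \eqref{end}, we obtain
\begin{equation}\label{readout}
\frac1\Lambda=\frac{4r}{y^2}\,M(\zeta-\eta)+O(e^{-M}),\qquad
\pi^2=\frac{16r\Lambda^2\zeta}{y^2}+O(e^{-M}).
\end{equation}
Proposition~\ref{prop:core} supplies $\zeta$ and $\eta$ within $e^{-2M}$. By \eqref{readout}, $M(\zeta-\eta)$ is bounded above and below by positive constants. So the multiplication by $M$ and the subsequent inversion are stable. They give $\Lambda$, and then $\pi^2$, within $O(e^{-M})$.
\end{proof}

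\begin{lem}\label{lem:log}
There is a program of length $O(K\ln K)$ which is stable on the complex disc $|x-1|\le1/4$ and approximates the principal logarithm within $\eps$ there.
\end{lem}

\begin{proof}
Let $\widehat\Lambda$ be the approximation of $\Lambda$ from Lemma~\ref{lem:near}, and let $S=O(k\ln k)$ be the length of its program. By Lemma~\ref{lem:pert}, there is $\sigma=2^{-l}\le1/4$ with an integer $l=O(S)$ such that this program is stable on the complex disc $|y-1|\le2\sigma$.

On that disc $\widehat\Lambda-\Lambda$ is holomorphic and bounded by an absolute constant. On its real diameter it is $O(e^{-M})$. We use the following case of the two-constants theorem \cite{Ran}: if $g$ is holomorphic on the unit disc, $|g|\le1$, and $|g|\le\delta\le1$ on $(-1,1)$, then $|g|\le\delta^c$ on the disc of radius $1/2$, with an absolute $c>0$. It yields
\[
|\widehat\Lambda(y)-\Lambda(y)|\le Ce^{-cM},\qquad |y-1|\le\sigma .
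\]
Put $Q=M/\sigma$ and $G(\xi)=Q\ln(1+\xi/Q)$. For $|\xi|\le1$ and $y=1-\sigma\xi(1-1/M)$, we have $1-y/M=(1-1/M)(1+\xi/Q)$. Therefore
\[
G(\xi)=\frac{\Lambda(1)-\Lambda(y)}\sigma .
\]
As $G$ is bounded on $|\xi|\le1$, this formula gives a stable program of length $O(k\ln k)$ for $G$. Its error is at most $C2^le^{-cM}\le e^{-cM/2}$ for large $k$.

Now let $|x-1|\le1/4$. Let $\ell$ be the Taylor polynomial of $\ln x$ at $1$ of degree $\log_2Q$. Then $|\ell|\le1/3$ and $|\ell-\ln x|\le Q^{-2}$. Since $|G(\ell)-\ell|\le|\ell|^2/Q$, we get $|\ln x-G(\ell)|\le1/(4Q)$.

Compute $P=(1+\ell/Q)^Q=e^{G(\ell)}$ by repeated squaring. All intermediate powers have modulus in $[1/2,2]$. The number $\xi=Q(x/P-1)$ satisfies $|\xi|\le1/2$, and
\[
\ln x=G(\ell)+G(\xi)/Q .
\]
By Lemma~\ref{lem:basic}, the numbers $\ell$, $P$ and $\xi$ have an exact stable program of length $O(\ln Q)=O(k\ln k)$. It remains to choose $k=O(K)$ with $2e^{-cM/2}\le\eps$.
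\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:main}}]
For (i), use Lemma~\ref{lem:near} with $y=1$ and $k=O(K)$, and take one square root.

For (ii), a fixed number $j$ of square roots brings $x$ within $1/8$ of $1$. Apply Lemma~\ref{lem:log} and multiply by $2^j$.

For (iii), the map $x\mapsto x/(1+\sqrt{1+x^2})$ halves the arctangent. Four applications give $|x|<1/8$, and then $\arctan x=\operatorname{Im}\ln(1+ix)$ is covered by Lemma~\ref{lem:log}. We simulate a stable complex program by a stable real one of proportional length, using real and imaginary parts and $s/t=s\bar t/|t|^2$.

Each case uses a bounded number of square roots, at cost $O(K)$ each, and multiplies the errors by constants only.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:exp}}]
By a fixed number of halvings and squarings, it suffices to approximate $e^t$ for $|t|\le1/16$. The other two functions then need a bounded number of additional stable operations.

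Let $L$ approximate $\ln$ on $[3/4,5/4]$ within $\delta=c\eps\le1/32$, as in Lemma~\ref{lem:log}. Let $m=\lceil K\rceil+2$, and let $E_m$ be the Taylor polynomial of degree $m$ of the exponential. We use the standard high-order Newton iteration
\[
y_0=1,\qquad y_{i+1}=y_i\,E_m\big(t-L(y_i)\big).
\]
Put $d_i=|t-\ln y_i|+\delta$. If $d_i\le1/8$, then $y_i\in[3/4,5/4]$ and $|t-L(y_i)|\le d_i$. Since $|\ln E_m(u)-u|\le|u|^m$ for $|u|\le1/8$, we get $d_{i+1}\le2\delta+d_i^m$. By induction,
\[
d_i\le\max\big\{4\delta,\ 8^{-(m-1)^i}\big\}.
\]
Thus $O(K/\ln K)$ iterations suffice. Each is stable and has length $O(K\ln K)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
A neuron with no nonzero incoming weight or bias outputs $0$ and can be deleted. At most $N=\N_\Phi$ neurons remain. Fix an input $x\in\{0,1,2\}$. Since $|\rho(t)|\le|t|$, the argument of the $i$th neuron has modulus at most $3\cdot2^{i-1}$.

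Let $D_i$ be the least common denominator of the first $i$ neuron values, with $D_0=1$. The argument of the $i$th neuron is $t=P/D_{i-1}$ for an integer $P$. Its value is either $t$ or $P/(D_{i-1}-P)$. Hence
\[
D_i\le(1+|t|)D_{i-1}^2\le2^{i+1}D_{i-1}^2 .
\]
So $\Phi(x)$ is rational, with a denominator $D$ satisfying
\[
\log_2D\le2^N\sum_{i\ge1}(i+1)2^{-i}=3\cdot2^N .
\]
By the irrationality measures of Mahler \cite{Mah} for $\pi$ and Baker \cite{Bak} for $\ln2$, there is $c>0$ such that $|\alpha-P/D|\ge cD^{-42}$ for $\alpha\in\{\pi,\pi/4,\ln2\}$ and all integers $P$ and $D\ge1$. It follows that $\ln(1/\eps)\le C2^N$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ahr} T. Ahrendt. Fast computations of the exponential function. In \emph{STACS 99}, Lecture Notes in Computer Science 1563. Springer, 1999.

\bibitem{Bak} A. Baker. Approximations to the logarithms of certain rational numbers. \emph{Acta Arith.}, 10:315--323, 1964.

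\bibitem{BB87} J. M. Borwein and P. B. Borwein. \emph{Pi and the AGM}. Wiley, 1987.

\bibitem{BB88} J. M. Borwein and P. B. Borwein. On the complexity of familiar functions and numbers. \emph{SIAM Rev.}, 30:589--601, 1988.

\bibitem{BNT} N. Boull\'e, Y. Nakatsukasa and A. Townsend. Rational neural networks. In \emph{NeurIPS}, 2020. arXiv:2004.01902.

\bibitem{Brent} R. P. Brent. Fast multiple-precision evaluation of elementary functions. \emph{J. ACM}, 23:242--251, 1976.

\bibitem{DJP} L. De Feo, D. Jao and J. Pl\^ut. Towards quantum-resistant cryptosystems from supersingular elliptic curve isogenies. \emph{J. Math. Cryptol.}, 8:209--247, 2014.

\bibitem{GN} E. S. Gawlik and Y. Nakatsukasa. Approximating the $p$th root by composite rational functions. arXiv:1906.11326, 2019.

\bibitem{LFZ} J. Li, H. Feng and D.-X. Zhou. SignReLU neural network and its approximation ability. arXiv:2210.10264, 2022.

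\bibitem{LS} S. Liang and R. Srikant. Why deep neural networks for function approximation? In \emph{ICLR}, 2017.

\bibitem{Mah} K. Mahler. On the approximation of $\pi$. \emph{Indag. Math.}, 15:30--42, 1953.

\bibitem{MX} T. Mao and J. Xu. Do neural networks really beat the curse of dimensionality? A bit-complexity view. arXiv:2608.01357, 2026.

\bibitem{New} D. J. Newman. A simplified version of the fast algorithms of Brent and Salamin. \emph{Math. Comp.}, 44:207--210, 1985.

\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.

\bibitem{Sal} E. Salamin. Computation of $\pi$ using arithmetic-geometric mean. \emph{Math. Comp.}, 30:565--570, 1976.

\bibitem{SK} T. Sasaki and Y. Kanada. Practically fast multiple-precision evaluation of $\log(x)$. \emph{J. Inform. Process.}, 5:247--250, 1982.

\bibitem{TT} M. Tang and A. Townsend. Rational neural networks have expressivity advantages. In \emph{ICML}, 2026. arXiv:2602.12390.

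\bibitem{Tel} M. Telgarsky. Neural networks and rational functions. In \emph{ICML}, 2017. arXiv:1706.03301.

\bibitem{Yar} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\end{document}
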